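# Skimmed Sketches for Joins Whose Key Alignment Is Chosen After the Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketches for the join size of two streams assume that the correspondence between their keys is fixed in advance. We ask what it costs to choose it afterwards. A group Γ of permutations of the $m$ keys is given. Once streams with frequency vectors $f$ and $g$ have passed, an element $\gamma\in\Gamma$ is named, and $\langle f,\gamma g\rangle$ must be estimated to within $\epsilon\|f\|_2\|g\|_2$. For every Γ, and for $\epsilon$ between $m^{-1/2}$ and a small constant, we show that the one-pass space complexity on polynomial-length streams of inserts and deletes is $\epsilon^{-2}+\epsilon^{-1}\sqrt D$, up to polylogarithmic factors. Here $D$ is the largest dimension of a subrepresentation of $\mathbb C^m$ whose character has norm at most $1/\epsilon$. Randomness, tables that depend on Γ, and computation are not charged. The upper bound is a linear sketch that skims dense singular directions. The lower bound holds for all algorithms, and it extends to nonnegative frequencies when $\epsilon\le c/\log m$. Thus shifts alone, or scalings alone, need about $\epsilon^{-2}$ space, while affine maps modulo a prime need about $\sqrt m/\epsilon$. For shifts we also obtain polylogarithmic update time.

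## 1 Introduction

Two streams often name the same things differently. Their clocks may differ by an unknown lag, an address block may have been renumbered, or one feed may be pseudonymized by a mapping that is disclosed later. An analyst then wants the size of the join under an alignment that was unknown when the data arrived.

The skimmed-sketch paper of Ganguly, Garofalakis and Rastogi [1] suggests this question. Its experiments join a Zipfian stream with a shifted copy and vary the shift. Its algorithm splits the frequencies into dense and sparse parts and adds up four subjoins. The dense parts are explicit, so they can be shifted at query time. The sparse–sparse subjoin, however, requires matching keys to share a bucket and a sign, so every shift needs its own sketch. Can one synopsis serve all shifts? For which other groups of alignments is this possible, and at what cost?

**Previous Work.** For a fixed alignment, $O(\epsilon^{-2})$ counters give error $\epsilon\|f\|_2\|g\|_2$ [2, 3]. Skimming replaces one of the two norms by a residual norm [1, 4].

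For arbitrary permutations, and indeed arbitrary bounded operators, the linear sketch of Gosset and Smolin [5] has size $\tilde O(\sqrt m/\epsilon)$. For constant $\epsilon$, an $\Omega(\sqrt m)$ lower bound follows from hidden matching [6]. That argument needs a very large family of queries. For polynomially many queries, a party holding both vectors can summarize them in polylogarithmic space [7].

For shifts, Crouch and McGregor [8] and Golan et al. [9] give sketches of size $\tilde O(\epsilon^{-2}\sqrt m)$ and $\tilde O(\epsilon^{-1.5}\sqrt m)$. These achieve relative error in Hamming distance, a stronger kind of guarantee that we do not pursue. For additive error and abelian groups, polylogarithmic space can be obtained by sampling in the Fourier domain, an idea used in [8] for periodicity (see also [10, 11]). Done directly, this makes every update dense. We know of no earlier characterization for general groups.

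**Our Contributions.** Decompose $\mathbb C^m$ into irreducible representations of Γ. Let type $\lambda$ have dimension $d_\lambda$ and occur $\mu_\lambda$ times. Define

$$D(q)=\max\Big\{\sum_\lambda r_\lambda d_\lambda:\ r_\lambda\in\{0,\dots,\mu_\lambda\},\ \sum_\lambda r_\lambda^2\le q\Big\},\qquad K(\epsilon)=\epsilon^{-2}+\epsilon^{-1}\sqrt{D(\epsilon^{-2})}.$$

We assume $m^{-1/2}\le\epsilon\le1/2$ throughout. For smaller $\epsilon$ one can store the vectors.

• A SKETCH FOR EVERY GROUP. A linear sketch with $O(K(\epsilon)\log^3m)$ counters suffices (Theorem 1). It uses precomputed tables, and we do not bound its running time.

• A MATCHING LOWER BOUND. For $\epsilon\le c$, every one-pass algorithm for polynomial-length streams with deletes needs $\Omega(K(\epsilon))$ bits. If frequencies must stay nonnegative and $\epsilon\le c/\log m$, it needs $\Omega(K(\epsilon)/\log^2m)$ bits (Theorem 2).

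• FAST UPDATES FOR SHIFTS. For cyclic shifts, $\tilde O(\epsilon^{-2})$ counters suffice with $O(\log^2m)$ counter changes per update (Theorem 3). The residual-norm guarantee of skimming then holds at all shifts simultaneously, at polylogarithmic extra cost (Corollary 1).

The following cases show the range of the formula. In the last two rows the keys are pairs in $[a]\times[b]$, with $a\ge2$.

| Alignments allowed | Order of $K(\epsilon)$ |
|---|---|
| Any abelian group (shifts, XOR masks, scalings) | $\epsilon^{-2}$ |
| Any 2-transitive group, such as $u\mapsto\alpha u+\beta$ modulo a prime | $\sqrt m\,\epsilon^{-1}$ |
| One permutation of the first field, $b\ge\epsilon^{-1}$ | $\epsilon^{-2}+\sqrt a\,\epsilon^{-3/2}$ |
| A separate such permutation for each value of the second field, $b\ge\epsilon^{-2}$ | $\sqrt a\,\epsilon^{-2}$ |

In particular, the $m(m-1)$ affine maps are as hard as all $m!$ permutations, up to logarithmic factors.

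Several ingredients are borrowed. The dense/sparse split is from [1], and the telescoping over levels is the recursive sketch of Braverman and Ostrovsky [12]. Removing large singular directions before estimating a trace is the idea of Hutch++ [13]. Lemma 2(b) is the variance calculation of [5]. Lemma 5 is a self-contained variant of known reductions from streaming algorithms to linear sketches [14, 15]. Lemma 6 uses the Taylor estimator of Ganguly [16].

## 2 Streams, Groups and Hash Sketches

### 2.1 The Stream Data-Processing Model

Streams $F$ and $G$ consist of at most $n$ interleaved unit inserts and deletes over the keys $\{0,\dots,m-1\}$. Their frequency vectors are $f,g\in\mathbb Z^m$. The input is *strict* if no frequency is ever negative. We identify $\gamma\in\Gamma$ with its permutation matrix and write $J(\gamma)=\langle f,\gamma g\rangle$, where $\langle x,y\rangle=x^*y$. Vector norms are Euclidean.

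An algorithm learns $\gamma$ after its pass. It is *$\epsilon$-accurate* if, for every input and every $\gamma\in\Gamma$, its answer is within $\epsilon\|f\|\|g\|$ of $J(\gamma)$ with probability at least $2/3$. Its space is the number of bits kept between updates. A read-only random string and tables depending on Γ and $\epsilon$ are free. The letters $c,C$ denote positive absolute constants, and $\log$ is to base 2.

### 2.2 Block Form of a Frequency Vector

After a fixed unitary change of basis, $f$ is a list of matrices $X_\lambda\in\mathbb C^{d_\lambda\times\mu_\lambda}$, and $g$ is a similar list $Y_\lambda$. The element $\gamma$ multiplies block $\lambda$ on the left by a unitary matrix $U_\lambda$. Hence

$$J(\gamma)=\sum_\lambda\operatorname{tr}(X_\lambda^*U_\lambda Y_\lambda).$$

By Schur's lemma, the operators that commute with Γ are exactly the blockwise right multiplications. Keeping $r_\lambda$ columns of each block gives a subrepresentation of dimension $\sum r_\lambda d_\lambda$. Its character has squared norm $\sum r_\lambda^2$, which we call its *cost*.

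**Lemma 1.** If $q\ge q'\ge1$, then $D(q)\le5(q/q')D(q')$.

*Proof.* List the columns attaining $D(q)$, and cut the list greedily into maximal runs of cost at most $q'$. Adding a column to a nonempty run multiplies its cost by at most 4. So every run but the last has cost above $q'/4$. The costs of the runs sum to at most $q$, so there are at most $4q/q'+1$ runs. Each has dimension at most $D(q')$. □

### 2.3 Hash Sketches

A hash table with $s$ buckets [17] stores $H[b]=\sum_{h(u)=b}\xi_ux_u$. Here $h$ is pairwise independent and the signs $\xi_u$ are four-wise independent. Its *read-out* is the vector $\tilde x_u=\xi_uH[h(u)]$.

Call a random vector $\tilde x$ an *$\omega$-estimate* of $x$ if $\mathbb E\tilde x=x$ and $\mathbb E|\langle z,\tilde x-x\rangle|^2\le\omega^2\|z\|^2$ for every complex vector $z$.

**Lemma 2.** (a) The read-out is an $\omega$-estimate of $x$ with $\omega^2=2\|x\|^2/s$.

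(b) If $\tilde x,\tilde y$ are independent $\omega$-estimates of $x,y$, then $\langle\tilde x,T\tilde y\rangle$ has mean $\langle x,Ty\rangle$ and variance at most
$$\omega^2(\|Ty\|^2+\|T^*x\|^2)+\omega^4\|T\|_{\rm F}^2 .$$

*Proof.* (a) The error $\langle z,\tilde x-x\rangle$ is the sum over $u<v$ of the terms $(\bar z_ux_v+\bar z_vx_u)\xi_u\xi_v\mathbf 1[h(u)=h(v)]$. These have mean zero and are uncorrelated.

(b) Put $a=\tilde x-x$ and $b=\tilde y-y$. The error is the sum of the uncorrelated terms $\langle a,Ty\rangle$, $\langle x,Tb\rangle$ and $\langle a,Tb\rangle$. The last has second moment at most $\omega^2\mathbb E\|Tb\|^2\le\omega^4\|T\|_{\rm F}^2$. □

## 3 Intuition Underlying the Algorithm

This section is informal. By Lemma 2, two *independently* hashed tables can evaluate an operator that is chosen later. For a contraction of rank $D$, they need about $\epsilon^{-2}+\sqrt D/\epsilon$ buckets. So we want to replace $\gamma$ by operators of low rank.

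Right multiplication commutes with $\gamma$, so columns can be mixed and discarded before $\gamma$ is known. We halve the number of columns repeatedly until none is left. The join size is then minus the sum of the changes caused by these steps.

Take unit vectors $f,g$ and a block with $\nu$ columns. Call a singular direction *dense* if its squared singular value exceeds $\epsilon^2\nu$. Only the dense–dense part of each change needs to be estimated, because the other three parts have mean zero and total variance $O(\epsilon^2)$. The numbers $r_\lambda$ of dense directions satisfy $r_\lambda\le\nu_\lambda$ and $\sum r_\lambda\nu_\lambda\le\epsilon^{-2}$. Hence $\sum r_\lambda^2\le\epsilon^{-2}$, and the dense–dense operator has rank at most $D(\epsilon^{-2})$.

*Example 1.* Consider one block with $d$ rows and many columns. Without skimming, a random projection must keep about $\epsilon^{-2}$ columns, and the tables then need $\sqrt d\,\epsilon^{-2}$ buckets. With skimming, no level has more than $1/\epsilon$ dense directions. The requirement falls to $\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2}$. □

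## 4 Join Size Estimation Using Skimmed Blocks

### 4.1 The Halving Hierarchy

Pad each block with zero columns so that its width is a power of two less than $2\mu_\lambda$. This is level 0. To pass from level $\ell$ to level $\ell+1$, choose an independent matrix $V$ for each block of width $\nu\ge1$.

- If $\nu=1$, then $V$ is a uniform sign.
- If $\nu\ge2$, then $V$ is a uniform sign times a uniform non-identity tensor product of Pauli matrices.

In both cases $V$ is Hermitian and unitary, and $\mathbb EV=0$. The Pauli products, divided by $\sqrt\nu$, form an orthonormal basis of the $\nu\times\nu$ matrices. Since $\nu/(\nu^2-1)\le2/\nu$ for $\nu\ge2$, every matrix $M$ satisfies

$$\mathbb E|\operatorname{tr}(MV)|^2\le(2/\nu)\|M\|_{\rm F}^2.\tag{1}$$

Write $I+V=BB^*$. The matrix $B$ has $\nu/2$ columns if $\nu\ge2$, and it has one or no column if $\nu=1$. Replace $X$ by $XB$ and $Y$ by $YB$.

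Let $x^\ell,y^\ell$ be the lists of blocks at level $\ell$. They are linear in $f$ and $g$, respectively. The expected total width halves at each step. So at level $L=\lceil\log m\rceil+8$, no column is left with probability at least $0.99$.

Put $M_\lambda^\ell=(X_\lambda^\ell)^*U_\lambda Y_\lambda^\ell$. Each step adds $\operatorname{tr}(MV)$ to $\operatorname{tr}M$. Therefore, when no column is left,

$$J(\gamma)=-\sum_{\ell<L}\sum_\lambda\operatorname{tr}(M^\ell_\lambda V^\ell_\lambda).\tag{2}$$

The same computation shows that $\|x^\ell\|^2$ and $\|y^\ell\|^2$ are nonnegative martingales.

### 4.2 Extracting Dense Directions

**Lemma 3.** Let $x$ be a list of at most $m$ matrices $X_\lambda$ of widths $\nu_\lambda$, and let $q\ge1$. There is a random linear map with $O(q\log m)$ outputs, chosen without knowledge of $x$, with the following property. From its value at $x$ and any positive $\phi\ge\|x\|$, one can compute orthogonal projections $P_\lambda$ of ranks $r_\lambda$ such that, with probability at least $1-1/(1000m)$:

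(a) $\|X_\lambda(I-P_\lambda)\|_{\rm op}\le12\phi\sqrt{\nu_\lambda/q}$ for every $\lambda$;

(b) $r_\lambda\le\operatorname{rank}X_\lambda$ for every $\lambda$, and $\sum r_\lambda\nu_\lambda\le q$.

*Proof.* If $\nu_\lambda>q$, take $P_\lambda=0$. For each other block let $Z_\lambda=A_\lambda X_\lambda$, where $A_\lambda$ is a normalized complex Gaussian matrix with $t_\lambda=C(\nu_\lambda+\log m)$ rows. The standard subspace-embedding bound gives, with high probability,
$$\tfrac12\|X_\lambda v\|\le\|Z_\lambda v\|\le2\|X_\lambda v\|\quad\text{for all }v\text{ and }\lambda.$$
The list $z$ of the $Z_\lambda$ then has norm at most $2\phi$.

Store $\Phi z$, where $\Phi$ has $k=C'q\log m$ rows of independent complex Gaussians of variance $1/k$. Let $\tilde z=\Phi^*\Phi z$. For a fixed unit vector $w$ and $0<\theta\le1$, Bernstein's inequality gives
$$P\big[|\langle w,\tilde z-z\rangle|>\theta\|z\|\big]\le4e^{-c\theta^2k}.$$
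Apply this with $\theta=\frac14\sqrt{\nu_\lambda/q}$ to $w=ab^*$ placed in block $\lambda$. Here $a$ and $b$ range over $\frac14$-nets of the unit spheres, giving at most $81^{t_\lambda+\nu_\lambda}$ pairs. For large $C'$, a union bound gives, for all $\lambda$,
$$\|\tilde Z_\lambda-Z_\lambda\|_{\rm op}\le e_\lambda/2,\qquad\text{where } e_\lambda=2\phi\sqrt{\nu_\lambda/q}.$$
We use only the weaker bound $e_\lambda$, which leaves room for rounding.

Let $P_\lambda$ project onto the right singular vectors of $\tilde Z_\lambda$ whose singular values exceed $2e_\lambda$. Then $\|Z_\lambda(I-P_\lambda)\|_{\rm op}\le3e_\lambda$, which gives (a). By Weyl's inequality, $Z_\lambda$ has at least $r_\lambda$ singular values above $e_\lambda$. Hence $r_\lambda\le\operatorname{rank}X_\lambda$ and $\sum r_\lambda e_\lambda^2\le4\phi^2$, which gives (b). □

### 4.3 Estimating the Join Size

For each stream and each level $\ell<L$, we keep the measurements of Lemma 3 and one hash table with $s$ buckets. These are all independent, and the two streams share only the matrices $V$. We also keep constant-size sketches [2] that return $\phi_f\in[10\|f\|,20\|f\|]$ and $\phi_g\in[10\|g\|,20\|g\|]$, each with probability $0.99$.

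**Procedure** ESTALIGNEDJOIN($\gamma$)

1. If $\phi_f\phi_g=0$, return 0.
2. At each level $\ell<L$, use Lemma 3 to compute projections $P_\lambda$ for $x^\ell$ and $Q_\lambda$ for $y^\ell$.
3. Let $T_\ell$ be the operator that maps each block $Y_\lambda$ to $U_\lambda Y_\lambda Q_\lambda V_\lambda^\ell P_\lambda$.
4. Return $\hat J=-\operatorname{Re}\sum_{\ell<L}\langle\tilde x^\ell,T_\ell\tilde y^\ell\rangle$, where $\tilde x^\ell,\tilde y^\ell$ are the read-outs of the tables.

**Theorem 1.** For every Γ and $m^{-1/2}\le\epsilon\le1/2$, ESTALIGNEDJOIN is $\epsilon$-accurate using a linear sketch with $O(K(\epsilon)\log^3m)$ counters of $O(\log(mn))$ bits each.

*Proof.* Assume $f,g\ne0$ and condition on correct norm estimates. Rescale so that $\phi_f=\phi_g=1$. Call level $\ell$ *good* if $\|x^\ell\|,\|y^\ell\|\le1$ and both applications of Lemma 3 succeed. By the maximal inequality for nonnegative martingales and a union bound, all levels are good with probability at least $0.96$. Whether level $\ell$ is good is decided before $V^\ell$ and the level's tables are drawn.

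We have $\langle x^\ell,T_\ell y^\ell\rangle=\sum_\lambda\operatorname{tr}(P_\lambda M_\lambda Q_\lambda V_\lambda)$. So (2) gives $\hat J-J=\operatorname{Re}\sum_\ell(\alpha_\ell-\beta_\ell)$, where

$$\alpha_\ell=\sum_\lambda\operatorname{tr}\big((M_\lambda-P_\lambda M_\lambda Q_\lambda)V_\lambda\big),\qquad\beta_\ell=\langle\tilde x^\ell,T_\ell\tilde y^\ell\rangle-\langle x^\ell,T_\ell y^\ell\rangle.$$

Consider a good level. The decomposition $M-PMQ=(I-P)M+PM(I-Q)$ is orthogonal. Lemma 3(a) therefore gives
$$\|M-PMQ\|_{\rm F}^2\le144(\nu/q)\big(\|X\|_{\rm F}^2+\|Y\|_{\rm F}^2\big).$$
By (1), $\alpha_\ell$ has conditional mean zero and conditional variance at most $576/q$.

By Lemma 3(b), the ranks of the $P_\lambda$ satisfy $r_\lambda\le\mu_\lambda$ and $\sum r_\lambda^2\le\sum r_\lambda\nu_\lambda\le q$. Hence
$$\|T_\ell\|_{\rm F}^2\le\sum_\lambda d_\lambda r_\lambda\le D(q),\qquad\|T_\ell\|_{\rm op}\le1 .$$
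By Lemma 2, $\beta_\ell$ has conditional mean zero and conditional variance at most $4/s+4D(q)/s^2$.

Multiplied by the indicators of good levels, the $\alpha_\ell$ and $\beta_\ell$ are thus martingale differences. Their total variance is $O\big(L(1/q+1/s+D(q)/s^2)\big)$. Take $q=CL\epsilon^{-2}$ and $s=C'LK(\epsilon)$. Lemma 1 gives $D(q)\le5CL\,D(\epsilon^{-2})$. Choosing $C$ large, and then $C'$ large, makes the variance an arbitrarily small constant times $\epsilon^2$. Chebyshev's inequality proves accuracy. The number of counters is $O(L(q\log m+s))$.

Finally, the entries of the sketching matrix are $m^{O(1)}$ with high probability. Round them to multiples of $m^{-C}$. This moves the sketch of $f$ by $m^{-C'}\|f\|$, with $C'$ as large as we wish, and likewise for $g$. The slack in Lemma 3 absorbs this change, and its effect on Step 4 is negligible. □

## 5 A Matching Lower Bound

### 5.1 Linear Measurements

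Fix a subrepresentation $W=\bigoplus_\lambda\mathbb C^{d_\lambda\times r_\lambda}$ of dimension $\Delta\ge1$ and cost at most $q$. The hard input is drawn as follows.

1. Draw $\gamma$ uniformly from Γ.
2. Independently draw an operator $R$ on $W$ that commutes with Γ and has $\|R\|_{\rm op}\le1/2$. Its distribution is given in the proof below.
3. Draw $x,y\in W$ as jointly circular complex Gaussians with $\mathbb Exx^*=\mathbb Eyy^*=I_W$ and $\mathbb Exy^*=R\gamma$.

Given $\gamma$ and $R$, the Gaussian fourth-moment formula shows that $\operatorname{Re}\langle x,\gamma y\rangle$ has mean $\tau(R)=\operatorname{Re}\operatorname{tr}R$ and variance at most $\Delta$.

**Lemma 4.** There are a constant $c_0\in(0,1)$ and a distribution of $R$, depending only on $W$, with the following property. Let $k\ge1$, $0<\delta\le1/4$ and $\delta^2(q+k^2/\Delta)\le c_0$. Let $Q$ be an orthogonal projection on $W$ of rank at most $k$. Then no randomized function of $(\gamma,Qx,Qy)$ estimates $\tau(R)$ with error less than $\delta\Delta/4$ with probability at least $0.6$.

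*Proof.* We find a direction in which $R$ can be moved while barely changing either its distribution or the measurements.

*The direction.* The average $\bar Q=\mathbb E_\gamma\,\gamma Q\gamma^*$ is positive semidefinite, has trace at most $k$, and commutes with Γ. Let $P$ be its spectral projection for the eigenvalues at most $2k/\Delta$. Then $\operatorname{tr}P\ge\Delta/2$, and $P$ commutes with Γ. Moreover,
$$\mathbb E_\gamma\|QP\gamma Q\|_{\rm F}^2=\operatorname{tr}(QP\bar QP)\le2k^2/\Delta.\tag{3}$$

*The measurements.* On the range of $Q$, the covariance of $(Qx,Qy)$ has identity diagonal blocks and off-diagonal block $QR\gamma Q$. Its eigenvalues are at least $1/2$. Replacing $R$ by $R+\delta P$ adds $\delta QP\gamma Q$ to the off-diagonal block.

Let $\theta_i$ be the eigenvalues of this perturbation after whitening by the original covariance. Then $|\theta_i|\le2\delta\le1/2$. The relative entropy between the two Gaussians is
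$$\sum_i(\theta_i-\ln(1+\theta_i))\le\sum_i\theta_i^2\le8\delta^2\|QP\gamma Q\|_{\rm F}^2.$$
By (3) and Pinsker's inequality, the law of $(\gamma,Qx,Qy)$ changes by $O(\delta k/\sqrt\Delta)$ in total variation, for each $R$.

*The distribution of $R$.* The operator $R$ is right multiplication by matrices $R_\lambda$, which we draw independently. For a block of size $r\times r$, let $p$ be the Gaussian density proportional to $\exp(-ar\|R_\lambda\|_{\rm F}^2)$. Choose the absolute constant $a$ so that $\|R_\lambda\|_{\rm op}\le1/4$ with $p$-probability at least $1/2$, for every $r$. Put $w=(1/2-\|R_\lambda\|_{\rm op})_+$, so that $\mathbb E_pw^2\ge1/32$. Give $R_\lambda$ the density $\psi^2$, where
$$\psi=w\sqrt p\,\big/\sqrt{\mathbb E_pw^2}.$$

On this block, $P$ is right multiplication by a projection $P_\lambda$. The function $\psi$ is Lipschitz, and its derivative in direction $P_\lambda$ satisfies
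$$|\partial\psi|\le\sqrt{32p}\,\big(1+\tfrac12ar\,|\operatorname{Re}\operatorname{tr}(P_\lambda R_\lambda)|\big).$$
Since $\mathbb E_p(\operatorname{Re}\operatorname{tr}P_\lambda R_\lambda)^2\le1/(2a)$, we get $\int|\partial\psi|^2=O(r^2)$. So translating by $\delta P_\lambda$ moves $\psi$ by $O(\delta r)$ in $L^2$. Squared Hellinger distance is subadditive over independent blocks. Hence $R$ and $R+\delta P$ are within $O(\delta\sqrt q)$ in total variation.

*Conclusion.* Choose $c_0$ so that both distances are below $0.05$. Suppose an estimator succeeds with probability $0.6$. On data generated from $R+\delta P$, it is then close to $\tau(R+\delta P)$ with probability above $0.55$. So on data generated from $R$, it is close to $\tau(R+\delta P)$ with probability above $0.5$. It is also close to $\tau(R)$ with probability $0.6$. These two events are disjoint, because the targets differ by at least $\delta\Delta/2$. This is a contradiction. □

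### 5.2 From Memory to Measurements

Write $\lfloor\cdot\rceil$ for coordinatewise rounding to the nearest integer.

**Lemma 5.** Suppose an algorithm processes unit updates to a vector in $\mathbb Z^N$ using $S$ bits, and let $\Lambda\ge1$. There are a number $1\le\sigma=O(\Lambda^2N^3)$ and a random variable $\Pi$ that determines a subspace $\mathcal L\subseteq\mathbb R^N$ with $\mathbb E\dim\mathcal L\le8S$. They have the following property.

For every $v$ with $\|v\|\le\Lambda$, there is a random stream of expected length $(N\Lambda)^{O(1)}$ with net vector $\lfloor\sigma(v+z)\rceil$, where $z$ is standard Gaussian. On this stream, the algorithm's random string and final state can be sampled, within total variation $0.01$, from $\Pi$ and the projection of $v$ onto $\mathcal L$.

*Proof.* Draw independent $a_1,\dots,a_T\sim\mathcal N(0,2N\cdot I)$, and feed the vectors $w_t=\lfloor a_t\rceil$ as $T$ batches of updates. Then feed the batch $\lfloor\sigma(v+z)-\sum w_t\rceil$. Let $\Pi$ consist of the random string and the states after each of the first $T$ batches. Its law does not depend on $v$.

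The likelihood of $\Pi$ factors over the batches, so the $a_t$ are independent given $\Pi$. Let $2N\Sigma_t$ be their conditional covariances, and let $\bar\Sigma$ be the average of the $\Sigma_t$. The mutual information between the batches and $\Pi$ is at most $TS\ln2$. The Gaussian maximum-entropy bound and convexity give
$$\mathbb E\operatorname{tr}(\bar\Sigma-I-\ln\bar\Sigma)\le2S\ln2 .$$
Every eigenvalue contributes a nonnegative amount, and an eigenvalue below $1/2$ contributes at least $\ln2-1/2$. So the expected number of eigenvalues below $1/2$ is at most $8S$.

Let $\Xi$ be the covariance of $\sum w_t$ given $\Pi$. Since $\|w_t-a_t\|^2\le N/4$, we have $\Xi\succeq TN(\bar\Sigma-I/4)$. Let $\mathcal L$ be spanned by the eigenvectors of $\Xi$ with eigenvalues below $TN/4$. The min-max principle gives $\mathbb E\dim\mathcal L\le8S$.

Given $\Pi$, replace the $w_t$ in the last batch, one at a time, by Gaussians with the same conditional means and covariances. This is Lindeberg's argument. A test function with values in $[0,1]$, smoothed by $\sigma z$, has third derivatives $O(\sigma^{-3})$ in unit directions. Also $\mathbb E\|w_t\|^3=O(N^3)$. So the total variation error, averaged over $\Pi$, is $O(TN^3/\sigma^3)$.

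The last batch is now the rounding of a Gaussian vector whose covariance is at least $T/4$ on its invariant subspace $\mathcal L^\perp$. Removing the component of $v$ in $\mathcal L^\perp$ changes its law by at most $\sigma\Lambda/\sqrt T$. Take $T=\lceil C\sigma^2\Lambda^2\rceil$ and $\sigma=C'\Lambda^2N^3$. Both errors are then below $0.005$. The final state is obtained by running the algorithm on this batch from the last state in $\Pi$. □

### 5.3 The Space Bound

**Theorem 2.** There are absolute constants $c,C$ such that the following holds for every Γ and $m^{-1/2}\le\epsilon\le c$. A one-pass algorithm that is $\epsilon$-accurate on all inputs of at most $m^C$ updates uses $\Omega(K(\epsilon))$ bits. If it is accurate only on strict inputs of that length, and $\epsilon\le c/\log m$, it uses $\Omega(K(\epsilon)/\log^2m)$ bits.

*Proof.* Put $\eta=\epsilon$ in the general case and $\eta=\epsilon\log m$ in the strict case. By Lemma 1, it suffices to show that the space $S$ is $\Omega(K(\eta))$.

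Estimating the Hamming distance of two $N$-bit strings to within $c\sqrt N$ takes $\Omega(N)$ bits of one-way communication [18]. With $\gamma$ the identity and $N=\Theta(\epsilon^{-2})$, this gives $S=\Omega(\epsilon^{-2})$ in both cases.

Let $\delta=C_1\eta$, for a constant $C_1\ge1$ fixed below, and let $q=c_0/(2\delta^2)$. For small $c$ we have $q\ge1$ and $\delta\le1/4$. Choose $W$ of dimension $\Delta=D(q)$. By Lemma 1, $\Delta=\Omega(D(\eta^{-2}))$. If $\Delta\le\epsilon^{-2}$, then $K(\eta)=O(\epsilon^{-2})$ and we are done. So assume $\sqrt\Delta<\epsilon\Delta$.

*The input.* Draw $(\gamma,R,x,y)$ as in Section 5.1. In the general case put $o=0$. In the strict case put
$$o_u=C\sqrt{\log m}\,\big(\sqrt{P_W(u,u)}+m^{-1/2}\big),$$
where $P_W$ is the orthogonal projection onto $W$. Since $P_W$ commutes with Γ, the vector $o$ is fixed by Γ. Also $\|o\|^2=O(\Delta\log m)$. Define
$$f_1=\operatorname{Re}x+o,\quad g_1=\operatorname{Re}y+o,\quad f_2=\operatorname{Im}x+o,\quad g_2=\operatorname{Im}y+o.$$
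Then
$$\langle f_1,\gamma g_1\rangle+\langle f_2,\gamma g_2\rangle-2\|o\|^2=\operatorname{Re}\langle x,\gamma y\rangle+\zeta,\tag{4}$$
where $\zeta=\langle o,\operatorname{Re}(x+y)+\operatorname{Im}(x+y)\rangle$ has second moment $O(\|o\|^2)$.

Amplify the algorithm's success probability to $0.99$, and run one copy for each pair $(f_i,g_i)$. This is a single $O(S)$-bit algorithm on $\mathbb Z^{4m}$. Apply Lemma 5 with $v=\sqrt m\,(f_1,g_1,f_2,g_2)$ and $\Lambda=Cm^2$.

With probability $0.99$, the net vector divided by $\sigma\sqrt m$ differs from $(f_1,g_1,f_2,g_2)$ by $O(1)$ in norm and by $O(\sqrt{\log m/m})$ in each coordinate. Since $\mathbb E|x_u|^2=\mathbb E|y_u|^2=P_W(u,u)$, in the strict case it is nonnegative with probability $0.98$. In that case we also add a large polynomial to every coordinate before the stream and remove it afterwards. This keeps the input strict with high probability. We treat this fixed prefix and suffix as part of the algorithm in Lemma 5.

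*The estimate.* Rescale the two answers, add them, and subtract $2\|o\|^2$. By (4), with probability at least $0.85$ the result differs from $\tau(R)$ by
$$O\big(\epsilon(\Delta+\|o\|^2)+\sqrt\Delta+\|o\|\big)=O(\eta\Delta).$$
This probability includes the events that $\|v\|\le\Lambda$ and that the stream has at most $m^C$ updates. Fix $C_1$ so that the error is less than $\delta\Delta/4$.

The simulation of Lemma 5 therefore succeeds with probability at least $0.8$. The variable $\Pi$ is independent of $(\gamma,R,x,y)$. By Markov's inequality and averaging, we can fix $\Pi$ so that $\dim\mathcal L=O(S)$ and the success probability is at least $0.7$.

Up to a known constant, each real linear functional of $v$ has the form $\operatorname{Re}\langle a,x\rangle+\operatorname{Re}\langle b,y\rangle$ with $a,b\in W$. So the projection of $v$ onto $\mathcal L$ is determined by $(Qx,Qy)$ for a projection $Q$ of rank at most $k=O(S)$. Lemma 4 now forces $\delta^2k^2/\Delta>c_0/2$. Thus $S=\Omega(\eta^{-1}\sqrt{D(\eta^{-2})})$. □

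## 6 Shifted Joins with Fast Updates

In the sketch of Section 4, an update may change every counter. For shifts, we can avoid this by folding keys modulo random primes. The resulting samples are not nested, so we need a nearly unbiased way to skim them.

### 6.1 Smooth Skimming

Identify $\mathbb C$ with $\mathbb R^2$. For $\tau>0$, let $\rho=\tau/(C\sqrt{\log m})$ and define
$$h_\tau(w)=\mathbb E\operatorname{soft}(w+\rho Z),\qquad\operatorname{soft}(w)=w\,(1-\tau/|w|)_+,$$
where $Z$ is standard Gaussian in $\mathbb R^2$. The map soft is odd and 1-Lipschitz, and it moves each point by at most $\tau$. So $h_\tau$ is 1-Lipschitz, $|h_\tau(w)|\le|w|$, and $|h_\tau(w)-w|\le\tau$. For large $C$, we also have $|h_\tau(w)|\le m^{-10}\tau$ whenever $|w|\le\tau/2$.

To bound a partial derivative of order $k\ge1$, put one derivative on soft and the others on the Gaussian density. The $L^2$ norms of the Hermite polynomials then give
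$$|\partial_{\iota_1}\cdots\partial_{\iota_k}h_\tau|\le\sqrt{(k-1)!}\,\rho^{1-k}.\tag{5}$$

**Lemma 6.** Let $x$ have $m^{O(1)}$ coordinates, and let $\omega\le\rho/20$. From $O(\log m)$ independent $\omega$-estimates of $x$, one can compute a vector $\hat h$ in two stages. The first stage succeeds with probability at least $1-m^{-10}$. Given any successful first stage:

(a) $\hat h$ is supported on a fixed set of $O(\|x\|^2/\tau^2)$ coordinates;

(b) $\hat h$ is a $3\omega$-estimate of a vector whose coordinates are within $m^{-10}\tau$ of the values $h_\tau(x_a)$.

*Proof.* First take medians of real and imaginary parts. With the stated probability, this gives a vector $b$ whose real and imaginary parts are all within $2\omega$ of those of $x$. Let $A=\{a:|b_a|\ge\tau/4\}$. Then $|x_a|\ge\tau/10$ on $A$, and $|x_a|\le\tau/2$ off $A$. Set $\hat h_a=0$ off $A$. This proves (a).

Now take fresh estimates $\tilde x^1,\dots,\tilde x^{k_0}$ with $k_0=C\log m$, and put $\zeta^i=\tilde x^i-b$. For $a\in A$ let
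$$\hat h_a=\sum_{k=0}^{k_0}\frac1{k!}\sum_{\iota\in\{1,2\}^k}\partial_\iota h_\tau(b_a)\prod_{i=1}^k\zeta^i_{a,\iota_i},$$
where the last index selects the real or imaginary part. Its mean is the Taylor polynomial of $h_\tau$ about $b_a$, evaluated at $x_a$. By (5), the remainder is at most $5^{-k_0}\rho$.

Each factor has second moment at most $5\omega^2$. For any complex weights $z_a$, the Efron–Stein inequality gives
$$\operatorname{Var}\sum_az_a\prod_{i=1}^k\zeta^i_{a,\iota_i}\le k\,\omega^2(5\omega^2)^{k-1}\|z\|^2 .$$
Add the standard deviations over $k$ and $\iota$, using (5). The standard deviation of $\langle z,\hat h\rangle$ is then at most $2\omega\|z\|\sum_{k\ge1}(2\sqrt5\,\omega/\rho)^{k-1}\le3\omega\|z\|$. □

### 6.2 The Folded Sketch

**Theorem 3.** For the group of cyclic shifts and $m^{-1/2}\le\epsilon\le1/2$, there is an $\epsilon$-accurate linear sketch with $O(\epsilon^{-2}\log^6m)$ counters. Each update changes $O(\log^2m)$ counters and takes time polylogarithmic in $mn$.

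*Proof.* Extend $f$ and $g$ by zero to $\mathbb Z$. A cyclic shift gives the sum of two values $J_t=\sum_uf_ug_{u-t}$ with $|t|\le m$. So it suffices to estimate one such value with error $c\epsilon\|f\|\|g\|$ and probability $0.9$. Using norm estimates at query time, assume $\frac12\le\|f\|,\|g\|\le1$.

Put $x(\theta)=\sum f_ue^{iu\theta}$ and $y(\theta)=\sum g_ue^{iu\theta}$. Then $J_t=\mathbb E_\theta[\bar x\,y\,e^{it\theta}]$ for uniform $\theta\in[0,2\pi)$.

*The sketch.* Let $q=C\epsilon^{-2}\log^2m$, and use the $O(\log m)$ levels $j$ with $q\le2^j<4qm$. At level $j$, independently choose a uniform prime $p\in[2^j,2^{j+1}]$ and a uniform angle $\theta_0$. The *folded vector* of $F$ is
$$H[b]=\sum_{u\equiv b\ (\mathrm{mod}\ p)}f_ue^{iu\theta_0},\qquad b\in\mathbb Z_p.$$
Its unnormalized Fourier transform lists the values $x(\theta_a)$ at $\theta_a=\theta_0+2\pi a/p$. Also $\mathbb E\|H\|^2=\|f\|^2$.

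At the lowest level, store $H$ in full. At every other level, store $O(\log m)$ hash tables of $H$, each with $s=C'q\log^2m$ buckets. Do the same for $G$, with the same $p$ and $\theta_0$ but independent tables. An update changes one counter per table.

*Telescoping.* Let $\tau_j^2=2^j/q$ and $h_j=h_{\tau_j}$, except that $h_j$ is the identity at the lowest level. Define
$$\Psi_j(\theta)=\big(\overline{h_j(x)}\,h_j(y)-\overline{h_{j+1}(x)}\,h_{j+1}(y)\big)e^{it\theta}.$$
We have $|x|,|y|\le\sqrt m$, and the final threshold is at least $2\sqrt m$. So $\sum_j\mathbb E_\theta\Psi_j=J_t+O(m^{-9})$. Also $|\Psi_j|\le3\tau_j(|x|+|y|)$, so $\mathbb E_\theta|\Psi_j|^2\le36\tau_j^2$.

*Sampling error.* The average $p^{-1}\sum_a\Psi_j(\theta_a)$ has mean $\mathbb E_\theta\Psi_j$. In terms of the Fourier coefficients of $\Psi_j$, its variance is
$$\sum_{k\ne0}P[\,p\mid k\,]\;|\hat\Psi_j(k)|^2.$$
There are $\Omega(2^j/j)$ primes to choose from, and at most $(\log|k|)/j$ of them divide $k$. So $P[\,p\mid k\,]=O(2^{-j}\log|k|)$. The function $\Psi_j$ is $m^{O(1)}$-Lipschitz, so the terms with $|k|>m^{C}$ are negligible. The variance is therefore $O((\log m)/q)$. Over all levels it is $O((\log^2m)/q)$.

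*Estimation error.* At the lowest level the average is known exactly. For the others, condition on the primes and angles. By Markov's inequality, with probability $0.99$ all folded vectors have squared norm $O(\log m)$.

By Lemma 2(a), the Fourier transform of each read-out is an $\omega$-estimate of $(x(\theta_a))_a$ or $(y(\theta_a))_a$, with $\omega^2=O(p\log m/s)$. For large $C'$, Lemma 6 applies at both thresholds $\tau_j$ and $\tau_{j+1}$. It gives supports of size $O(q\log m)$.

For each threshold, apply Lemma 2(b) to the two outputs of Lemma 6. Take $T$ diagonal, with entries $e^{it\theta_a}/p$ on the first support and zero elsewhere. Each of the two terms of the average is then estimated with bias $O(m^{-9})$ and variance
$$O\big(\log^2m/s+q\log^3m/s^2\big)=O(1/q).$$
Adding standard deviations over the levels gives $O((\log m)/\sqrt q)$.

For large $C$, Chebyshev's inequality proves accuracy. The second stage of Lemma 6 is a polynomial of degree $O(\log m)$, so polylogarithmically many bits of precision suffice for the angles and counters. □

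For $4\le s\le m$, let $f^{\rm res}$ be $f$ with its $s$ entries of largest magnitude removed.

**Corollary 1.** With $s\cdot\mathrm{polylog}(mn)$ bits and polylogarithmic update time, the join sizes at all $m$ cyclic shifts can be estimated simultaneously, with probability at least $1-1/m$, with error
$$O\big((\|f\|\,\|g^{\rm res}\|+\|f^{\rm res}\|\,\|g\|)/\sqrt s\big).$$
This error is always $O(n^2/s)$.

*Proof.* An independent hash sketch with $O(s\log m)$ counters yields $\hat f$ with $\|f-\hat f\|\le2\|f^{\rm res}\|$ with high probability [17, 19], and likewise $\hat g$. By linearity, we obtain the sketches of Theorem 3 for $\hat f$, $\hat g$, $f-\hat f$ and $g-\hat g$, with $\epsilon=s^{-1/2}$. As in [1], compute the dense–dense subjoin exactly and estimate the other three. Take medians of $O(\log m)$ copies. The last claim follows from $\|f^{\rm res}\|\le n/\sqrt s$. □

## 7 Conclusions

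For one-pass algorithms that support deletes, the cost of choosing the key alignment late is determined, up to logarithmic factors, by the irreducible constituents of the group of alignments. Distinct constituents and repeated ones count differently, because repeated ones can be skimmed. For shifts, the guarantees of skimmed sketches survive at polylogarithmic cost.

Our results are theoretical, and we have not optimized the logarithmic factors. The lower bound relies on deletes, and we do not know whether it holds for insert-only streams. Fast updates for general groups also remain open.
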